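\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bW}{\overline W}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{\scshape The triangle density in the edge-triangle model: finitely many phases at every parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the edge-triangle (Strauss) model for arbitrary real values of the triangle parameter $\alpha$ and the edge parameter $h$. For $\alpha>-2$, Magnanini and Passuello proved that the triangle density concentrates on one value off a critical curve and on two values along it. We show that for every $(\alpha,h)\in\R^2$ the variational problem of the model has finitely many local maximizers, at most $\exp(C(1+|\alpha|)^4)$. Consequently, at every parameter, each subgraph density concentrates on a finite set and obeys a strong law of large numbers after conditioning on a phase. For triangles we obtain a polynomial rate. The unconditioned strong law for triangles holds outside a set which, in each half-plane $\alpha>-A$, lies in finitely many points and analytic arcs. The main step excludes continuous families of maximizers by combining Ax's method of functional transcendence with the positivity of Fisher information. We also prove that near $(\alpha,h)=(-27,13)$ no maximizer is constant or balanced multipartite.
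\end{abstract}

\tableofcontents

\section{Introduction}

An exponential random graph is a Gibbs measure on graphs whose Hamiltonian rewards or penalizes small subgraphs. The basic model of clustering is the edge-triangle model, with a weight $h$ for edges and a weight $\alpha$ for triangles. Building on \cite{CV}, Chatterjee and Diaconis \cite{CD} showed that a large sample is close to the set of graphons maximizing an energy-entropy functional. We call these maximizers \emph{phases}. Their theorem says that the set of phases is compact, and a limit theorem for the triangle density needs more information on this set.

In the replica symmetric regime $\alpha>-2$ the phases are constant graphons. There are two along a critical curve and one elsewhere \cite{CD,RY}. From this, Magnanini and Passuello \cite[Thms.~3.1--3.4]{MP} deduced a strong law of large numbers (SLLN) off the curve and concentration on two values along it, for triangles and for all other subgraphs. The edge density had been treated in \cite{BCM}. Fluctuations around a constant phase have been determined in the subcritical regime \cite{FLSZ}, in the supercritical regime and within coexisting phases \cite{Win,MW}, and at criticality \cite{LSSX,MZ}.

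For very negative $\alpha$ the phases need not be constant \cite{CD,AR}. Yin, Rinaldo and Fadnavis \cite{YRF} proved that they approach Tur\'an graphons when the parameters diverge along suitable lines, and \cite{GGM} is a numerical study. In the related model with prescribed edge and triangle densities, the simulations of \cite{KRRS} indicate that optimizers have finitely many blocks. Radin and Sadun \cite{RS} prove this, together with uniqueness, near most of the boundary of the feasible region. The preprint \cite{ARW} addresses the block structure for almost all constraints, and \cite{LIKNY,HL} identify optimizers in certain tail problems. A block structure, however, does not bound the number of phases, because block sizes and edge probabilities could vary continuously. To our knowledge, it was not known for general $(\alpha,h)$ whether the possible limits of the triangle density form a finite set.

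Our main result is that the number of phases, and even of local maximizers, is finite at every point of the plane, with a bound independent of $h$. Concentration on finitely many values therefore holds with no restriction on the parameters, and so does a conditional SLLN in each phase. No nondegeneracy is assumed, so transition points of any order are covered. The unconditioned SLLN for triangles holds off a locally finite union of points and analytic arcs. We do not obtain a closed formula for the limit. We show that the natural candidate, which optimizes over balanced multipartite graphons, does not give the free energy on an open set of parameters.

The proof of finiteness has two parts. The first, preparatory, reduces the problem to at most $1+|\alpha|$ blocks by reweighting the vertices, in the spirit of Motzkin and Straus \cite{MS}. First-order variations of this kind lead to the ``worth'' of a column in \cite{RS}; we use the second order. The second part is the core of the paper. Along a curve of critical points the functional is constant, which is a relation between the edge probabilities and their logarithms. The argument by which Ax \cite{Ax} proved the functional form of Schanuel's conjecture turns this relation into the vanishing of the Fisher information of the curve.

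Sec.~\ref{model} introduces the model and the tools that we quote, and Sec.~\ref{results} contains the statements. The results on phases are proved in Sec.~\ref{proofs-phases} and the limit theorems in Sec.~\ref{proofs-limits}. Two conjectures are formulated in Sec.~\ref{conj}.

\section{Model and background}\label{model}

\subsection{Presentation of the model}

Let $E_n(G)$ and $T_n(G)$ count the edges and triangles of a simple graph $G$ on $\{1,\dots,n\}$. For $(\alpha,h)\in\R^2$ put
\[
\mathcal H_{n;\alpha,h}(G):=\frac\alpha n T_n(G)+hE_n(G),\qquad
\PP_{n;\alpha,h}(G):=\frac{e^{\mathcal H_{n;\alpha,h}(G)}}{Z_{n;\alpha,h}},
\]
where $Z_{n;\alpha,h}$ is the normalizing constant. We write $G_n$ for a sample and $T_n=T_n(G_n)$. Our almost sure statements come from the Borel--Cantelli lemma, so they hold for every coupling of the graphs $G_n$.

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. The density of a finite simple graph $H$ in $W$ is $t(H,W):=\int\prod_{ij\in E(H)}W(x_i,x_j)\,dx$. We write $e(W)$ and $t(W)$ for the edge and triangle densities. A graph is identified with its empirical graphon, so that $t(G_n)=6T_n/n^3$. Graphons at cut distance $\delta_\square$ zero are identified. The resulting metric space is compact, its convergence is that of all subgraph densities, and
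\begin{equation}\label{counting}
|t(H,W)-t(H,W')|\le |E(H)|\,\delta_\square(W,W').
\end{equation}
A kernel on any standard probability space defines a graphon by pullback to $[0,1]$. See \cite{Lov} for these facts.

Set $S(u):=-u\ln u-(1-u)\ln(1-u)$ and
\[
F(W)=F_{\alpha,h}(W):=\iint S(W)+h\,e(W)+\frac\alpha3\,t(W),\qquad F^*:=\max F.
\]
The functional $F$ is upper semicontinuous. By \cite{CV,CD} (see also \cite[Sec.~4.3]{MP}), the free energy is
\[
f(\alpha,h):=\lim_{n\to\infty}n^{-2}\ln Z_{n;\alpha,h}=F^*/2,
\]
and $G_n$ satisfies a large deviation principle (LDP) in the cut distance, with speed $n^2$ and rate function $(F^*-F)/2$.

\begin{definition}
A \emph{phase} is a maximizer of $F$. A \emph{local phase} is a local maximizer of $F$ for the cut distance. We set
\[
\cT_H(\alpha,h):=\{t(H,W):W\text{ is a phase}\},
\]
and write $\cT(\alpha,h)$ when $H$ is a triangle. Let $\cU$ be the set of parameters at which $\cT(\alpha,h)$ consists of one point $t^*(\alpha,h)$. Let $\cM$ be the closed set of parameters at which $f$ is not real analytic.
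\end{definition}

The region $\cU^{rs}$ of \cite{MP}, which is the half-plane $\alpha>-2$ without the coexistence curve, is contained in $\cU$. There $t^*=(u^*)^3$, where $u^*$ is the unique constant phase.

\subsection{Notation and preliminaries}

We write $\alpha_-:=\max\{-\alpha,0\}$, $\sigma(x):=e^x/(1+e^x)$ and $\logit:=\sigma^{-1}=-S'$. A \emph{$k$-block graphon} takes the value $w_{ij}$ on $A_i\times A_j$, where $A_1,\dots,A_k$ partition $[0,1]$ and have measures $m_1,\dots,m_k$. Its parameters range over
\[
\Omega_k:=\Big\{(m,w):m_i>0,\ \sum_i m_i=1,\ 0<w_{ij}=w_{ji}<1\Big\}.
\]
On $\Omega_k$ the functional $F$ has the form
\begin{equation}\label{FP}
F_P(m,w):=P(m,w)+\sum_{i,j=1}^k m_im_jS(w_{ij}),
\end{equation}
where $P$ is a polynomial of degree at most $6$.

We use five classical results.

\begin{itemize}
\item[(T1)] \emph{Logarithmic differentials} (\cite{Ax}, \cite[Prop.~4]{Ros}). Let $\mathbb L\supset\R$ be a field, let $v\in\mathbb L$ and $U_1,\dots,U_r\in\mathbb L\setminus\{0\}$, and let $b_1,\dots,b_r\in\R$ be linearly independent over $\mathbb Q$. If $\sum_j b_j\,\partial U_j/U_j=\partial v$ for every $\R$-linear derivation $\partial$ of $\mathbb L$, then $v,U_1,\dots,U_r$ are algebraic over $\R$.

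\item[(T2)] \emph{Curve selection} \cite{Loj}. If $z$ lies in the closure of a semianalytic set $A$, there is an analytic curve $\gamma$ on $(-1,1)$ with $\gamma(0)=z$ and $\gamma((0,1))\subset A$.

\item[(T3)] \emph{Khovanskii's bound} (\cite{Kh}, \cite[Sec.~3]{GV}). Let $g_1,\dots,g_r$ be analytic on $\R^N$, and suppose that each $\partial g_j/\partial x_i$ is a polynomial of degree at most $2$ in $x,g_1,\dots,g_j$. The common zero set of finitely many polynomials of degree at most $d$ in $x,g_1,\dots,g_r$ has at most $\exp(C_d(N+r)^2)$ connected components.

\item[(T4)] \emph{\L ojasiewicz's inequality} \cite[Thm.~6.4]{BM}. If $g_1,g_2$ are continuous subanalytic functions on a compact subanalytic set and $g_2$ vanishes wherever $g_1$ does, then $|g_1|\ge c|g_2|^p$ for some $c,p>0$.

\item[(T5)] \emph{Cell decomposition} \cite{Wil,DM}. The domain of a function definable in the real field with exponentiation has a finite partition into analytic cells, on each of which the function is analytic. In the plane, a cell is a point, an analytic arc or an open set.
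\end{itemize}

\section{Main results}\label{results}

\subsection{Limit theorems}

\begin{theorem}[SLLN for $T_n$]\label{slln}
For every $(\alpha,h)\in\cU$ there is $\kappa>0$ such that
\[
\frac{6T_n}{n^3}=t^*(\alpha,h)+O(n^{-\kappa})\qquad\text{almost surely}.
\]
The set $\cU$ contains $\R^2\setminus\cM$, where $t^*=6\,\partial_\alpha f$ and one may take $\kappa=1/6$. For every $A>0$, the set $\cM\cap\{\alpha>-A\}$ is contained in a finite union of points and analytic arcs.
\end{theorem}

The next theorem has no exceptional parameters.

\begin{theorem}[Concentration on finitely many values]\label{conc}
For every $(\alpha,h)\in\R^2$ the set $\cT(\alpha,h)$ is finite. There are $c,C>0$ and $p\ge2$, depending on $(\alpha,h)$, such that for all $n\ge1$ and $0<\varepsilon\le1$,
\begin{equation}\label{conc-bound}
\PP_{n;\alpha,h}\Big(\dist\Big(\frac{6T_n}{n^3},\cT(\alpha,h)\Big)\ge\varepsilon\Big)
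\le\exp\big(-c\,\varepsilon^pn^2+Cn^{5/3}\big).
\end{equation}
Outside $\cM$ one may take $p=2$.
\end{theorem}

\paragraph{Other subgraphs.}
Finiteness and exponential concentration are not specific to triangles.

\begin{theorem}\label{genH}
For every $(\alpha,h)\in\R^2$ and every finite simple graph $H$, the set $\cT_H(\alpha,h)$ is finite. For each $\varepsilon>0$ there is $\tau>0$ such that, for large $n$,
\[
\PP_{n;\alpha,h}\big(\dist(t(H,G_n),\cT_H(\alpha,h))\ge\varepsilon\big)\le e^{-\tau n^2}.
\]
\end{theorem}

\paragraph{Conditional measures.}
A conditional SLLN is proved in \cite[Thm.~3.13]{MP} for a mean-field approximation on the critical curve. The following one holds for the model itself, at all parameters, and includes metastable states.

\begin{theorem}[Conditional SLLN]\label{cond}
Let $(\alpha,h)\in\R^2$, let $W$ be a local phase, and let $\eta>0$ be small enough. If $\hat G_n$ has law $\PP_{n;\alpha,h}(\,\cdot\mid\delta_\square(G_n,W)\le\eta)$, then almost surely
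\[
t(H,\hat G_n)\longrightarrow t(H,W)\qquad\text{for every finite simple graph }H.
\]
\end{theorem}

\subsection{Phases}

Thms.~\ref{conc}--\ref{cond} rest on the following result.

\begin{theorem}[Finitely many phases]\label{finite}
There is an absolute constant $C$ such that, for every $(\alpha,h)\in\R^2$, the number of local phases is at most
\[
\exp\big(C(1+\alpha_-)^4\big).
\]
Each of them is a strict local maximizer of $F$ and has at most $1+\alpha_-$ blocks.
\end{theorem}

Call a graphon \emph{balanced} if, for some $k\ge1$, it has $k$ blocks of equal size, one value on the diagonal blocks and one value off them. Constant graphons are balanced, and so are the Tur\'an graphons of \cite{YRF}. This family does not describe the model at intermediate parameters.

\begin{theorem}[An unbalanced region]\label{unbalanced}
If $|h-13|+|\alpha+27|/3\le2\cdot10^{-4}$, then no phase is balanced.
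\end{theorem}

\paragraph{Other Hamiltonians.}
The central step of the proof does not use triangles.

\begin{proposition}[Rigidity]\label{rigid}
Let $P$ be any real polynomial of degree at most $d$, and let $\cZ\subset\Omega_k$ be the set of critical points of $F_P$. Then the matrix $w$ takes at most $\exp(C_dk^4)$ values on $\cZ$, where $C_d$ depends only on $d$.
\end{proposition}

Thus, for every Hamiltonian $n^2\sum_i\beta_it(H_i,\cdot)$ with finitely many terms and every $k$, only finitely many matrices of edge probabilities occur among the maximizers in $\Omega_k$. In this generality we make no claim on the block sizes.

\section{Proofs: phases}\label{proofs-phases}

\subsection{Reduction to block graphons}

\begin{lemma}\label{blocks}
Every local phase is a $k$-block graphon with $k\le1+\alpha_-$, whose parameters $(m,w)$ are a critical point of $F$ in $\Omega_k$. The matrix $w$ is invertible, and
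\begin{equation}\label{EL}
\logit w_{ij}=h+\alpha\sum_l m_lw_{il}w_{lj}\qquad(1\le i,j\le k).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the Euler--Lagrange equation.} For phases this equation is in \cite[Sec.~6]{CD}; we check it for a local phase $W$. Put $K(x,y):=\int W(x,z)W(z,y)\,dz$ and $V:=\sigma(h+\alpha K)$. By concavity of $S$ and monotone convergence, the right derivative of $F(W+\varepsilon(V-W))$ at $\varepsilon=0$ is
\[
\iint(V-W)(\logit V-\logit W)\in[0,+\infty].
\]
It cannot be positive, so $W=V$ almost everywhere.

Let $\mu$ be the law of the row $W(x,\cdot)\in L^2[0,1]$ for uniform $x$, and let $X$ be its support. On $X\times X$ put $K(x,y):=\langle x,y\rangle$ and $W:=\sigma(h+\alpha K)$. This kernel on $(X,\mu)$ represents the same graphon. It is continuous and bounded away from $0$ and $1$. The identity
\begin{equation}\label{K}
K(x,y)=\int W(x,z)W(y,z)\,d\mu(z)
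\end{equation}
holds almost everywhere, hence everywhere on $X\times X$. It gives $\|x-y\|^2=\int(W(x,z)-W(y,z))^2d\mu(z)$, so distinct points of $X$ have distinct rows.

\emph{Step 2: reweighting.} Let $\varphi$ be bounded with $\int\varphi\,d\mu=0$, and replace $\mu$ by $(1+\varepsilon\varphi)\mu$. The resulting graphon is continuous in $\varepsilon$, because all its subgraph densities are. Its value of $F$ is a cubic polynomial in $\varepsilon$, with quadratic coefficient
\[
\iint\varphi(x)\varphi(y)\big[S(W)+W(h+\alpha K)\big]\,d\mu\,d\mu\le0.
\]
The bracket equals $S(W)+W\logit W=-\ln\bW$, where $\bW:=1-W$. Approximating point masses by normalized indicators of small balls, we get
\begin{equation}\label{cpd}
\sum_{i,j}c_ic_j\ln\bW(x_i,x_j)\ge0\qquad\text{whenever }x_i\in X,\ \sum_ic_i=0.
\end{equation}
By Schoenberg's theorem \cite{Sch}, the exponential of a kernel with this property is positive semidefinite. Hence $\bW(x,y)=\langle v_x,v_y\rangle$ for vectors $v_x$ in a Hilbert space. They have norm less than $1$ and are distinct.

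\emph{Step 3: counting points.} Take distinct $x_1,\dots,x_k\in X$ and put $E:=\{c\in\R^k:\sum_i c_i=0\}$. On $E$ consider the quadratic form
\[
N(c):=-\sum_{i,j}c_ic_j\ln W(x_i,x_j)=\sum_{r\ge1}\frac1r\Big\|\sum_ic_iv_{x_i}^{\otimes r}\Big\|^2 .
\]
If $N(c)=0$, then $\sum_ic_iq(v_{x_i})=0$ for every polynomial $q$ on the span of the $v_{x_i}$, so $c=0$. Thus $N$ is positive definite. For $z\in X$ put $\lambda_z(c):=\sum_ic_i\bW(x_i,z)$. Then
\begin{equation}\label{lambda}
\lambda_z(c)^2\le\Big\|\sum_ic_iv_{x_i}\Big\|^2\le N(c).
\end{equation}
Since $-\ln W=-h-\alpha K-\ln\bW$, equations \eqref{K} and \eqref{cpd} give
\begin{equation}\label{Nbound}
N(c)\le\alpha_-\int\lambda_z(c)^2\,d\mu(z)\qquad(c\in E).
\end{equation}
Sum \eqref{Nbound} over an $N$-orthonormal basis of $E$. By \eqref{lambda}, each functional $\lambda_z$ has norm at most $1$, so $k-1\le\alpha_-$.

Therefore $X$ is finite. Let $x_1,\dots,x_k$ now be all its points, and put $m_i:=\mu(\{x_i\})>0$ and $w_{ij}:=W(x_i,x_j)$. Then \eqref{EL} holds, and $(m,w)$ is a local maximizer of $F$ in $\Omega_k$, hence a critical point. For $c\in E\setminus\{0\}$, \eqref{lambda} and \eqref{Nbound} force $\sum_ic_iv_{x_i}\ne0$, so
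\[
c^\top wc=-\Big\|\sum_ic_iv_{x_i}\Big\|^2<0.
\]
Thus $w$ has $k-1$ negative eigenvalues. Its trace is positive, so the remaining eigenvalue is positive and $w$ is invertible.
\end{proof}

\subsection{Rigidity of the edge probabilities}

Fix an open interval and let $\mathbb L$ be the field of fractions of the real analytic functions on it. Write $Dg=g'$ for the ordinary derivative. By a \emph{derivation} we mean any $\R$-linear map $\partial:\mathbb L\to\mathbb L$ obeying the Leibniz rule. Such a map obeys the chain rule for rational functions, but not necessarily for the logarithm. The proof of the next lemma is the argument of Ax \cite{Ax}.

\begin{lemma}\label{ax}
Let $u_1,\dots,u_r$ be positive analytic functions and $y_a:=\ln u_a$. For a derivation $\partial$ put $\omega_a(\partial):=\partial y_a-\partial u_a/u_a$. If $q\in\mathbb L^r$ satisfies
\begin{equation}\label{relation}
\sum_aq_a\,\omega_a(\partial)=0\qquad\text{for every derivation }\partial,
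\end{equation}
then $\sum_aq_a'\,y_a'=0$.
\end{lemma}

\begin{proof}
Let $R$ be the $\mathbb L$-vector space of solutions of \eqref{relation}. The commutator $[D,\partial]$ is a derivation. Since $Dy_a=Du_a/u_a$,
\[
\omega_a([D,\partial])
=D\partial y_a-\partial\Big(\frac{Du_a}{u_a}\Big)-\frac{D\partial u_a-\partial Du_a}{u_a}
=D\big(\omega_a(\partial)\big).
\]
Applying $D$ to \eqref{relation} therefore shows that $q\in R$ implies $q'\in R$.

Take the basis of $R$ in reduced row echelon form. The derivative of a basis vector lies in $R$ and vanishes in all pivot positions, so it is zero. Hence $R$ has a basis of constant vectors.

Let $c\in\R^r$ be one of them and put $v:=\sum_ac_ay_a$. Write $c_a=\sum_jn_{aj}b_j$, with integers $n_{aj}$ and real numbers $b_j$ linearly independent over $\mathbb Q$. Put $U_j:=\prod_au_a^{n_{aj}}$. The relation $c\in R$ says that $\partial v=\sum_jb_j\,\partial U_j/U_j$ for every $\partial$. By (T1), $v$ is algebraic over $\R$, so it is a constant function and $\sum_ac_ay_a'=0$. The claim follows because $q'\in R$ is an $\mathbb L$-linear combination of such vectors $c$.
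\end{proof}

\begin{proof}[Proof of Proposition~\ref{rigid}]
\emph{Step 1: $w$ is constant along every analytic curve in $\cZ$.} Regard $m_i$ and $w_{ij}$ along the curve as elements of $\mathbb L$. For each ordered pair $(i,j)$ introduce two indices $a$, one with $u_a:=w_{ij}$ and one with $u_a:=1-w_{ij}$. Put $p_a:=m_im_ju_a$ and $y_a:=\ln u_a$. Along the curve,
\[
F_P=P(m,w)-\sum_ap_ay_a .
\]
This function is constant, since the curve consists of critical points. So every derivation $\partial$ annihilates it.

Let $z$ run over the coordinates $m_1,\dots,m_{k-1}$ and $w_{ij}$, $i\le j$, of $\Omega_k$, and let a subscript $z$ denote a partial derivative. Since $P$, $p_a$ and $u_a$ are polynomials in these coordinates,
\[
0=\partial F_P=\sum_z\Big[P_z-\sum_a(p_a)_z\,y_a-\sum_ap_a\frac{(u_a)_z}{u_a}\Big]\partial z-\sum_ap_a\,\omega_a(\partial).
\]
Each bracket is a partial derivative of $F_P$ evaluated along the curve, so it is the zero element of $\mathbb L$. Hence $p$ satisfies \eqref{relation}, and Lem.~\ref{ax} gives $\sum_ap_a'y_a'=0$. With $\nu:=m_im_j$, the two indices attached to $(i,j)$ contribute
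\[
(\nu w_{ij})'\,\frac{w_{ij}'}{w_{ij}}-\big(\nu(1-w_{ij})\big)'\,\frac{w_{ij}'}{1-w_{ij}}
=\frac{\nu\,(w_{ij}')^2}{w_{ij}(1-w_{ij})},
\]
because the terms containing $\nu'$ cancel. We conclude that the Fisher information vanishes:
\[
\sum_{i,j}m_im_j\,\frac{(w_{ij}')^2}{w_{ij}(1-w_{ij})}=0 .
\]
All the weights are positive, so $w'=0$.

\emph{Step 2: $w$ is locally constant on $\cZ$.} Otherwise some $(m^0,w^0)\in\cZ$ lies in the closure of $\cZ\cap\{w\ne w^0\}$, which is semianalytic near that point. By (T2), an analytic curve in this set tends to $(m^0,w^0)$. By Step 1, $w$ is constant on the curve, and by continuity it equals $w^0$. This is a contradiction.

\emph{Step 3: counting components.} Put $w_{ij}=\sigma(x_{ij})$, so that
\[
S(w_{ij})=\ln(1+e^{x_{ij}})-x_{ij}\sigma(x_{ij}),\qquad S'(w_{ij})=-x_{ij}.
\]
Treating $m_1,\dots,m_k$ as free variables in \eqref{FP}, consider the system
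\[
\sum_im_i=1,\qquad m_i\zeta_i^2=1,\qquad
\frac{\partial F_P}{\partial w_{ij}}=0,\qquad\frac{\partial F_P}{\partial m_i}=\lambda
\]
in the $O(k^2)$ real unknowns $m_i,\zeta_i,x_{ij},\lambda$. The set $\cZ$ is a continuous image of its solution set. The equations are polynomials of degree at most $\max\{d,3\}$ in the unknowns and in the $k(k+1)$ functions $\sigma(x_{ij})$ and $\ln(1+e^{x_{ij}})$. These functions satisfy the hypothesis of (T3), since their derivatives are $\sigma(1-\sigma)$ and $\sigma$. Hence $\cZ$ has at most $\exp(C_dk^4)$ connected components, and $w$ is constant on each by Step 2.
\end{proof}

\subsection{Finiteness}

\begin{proof}[Proof of Theorem~\ref{finite}]
Represent each local phase as in Lem.~\ref{blocks}. Its matrix $w$ determines $m$. This is trivial if $k=1$. If $k\ge2$, then $\alpha\neq0$, and \eqref{EL} gives
\[
\diag(m)=\alpha^{-1}\,w^{-1}\big(\logit w_{ij}-h\big)_{i,j}\,w^{-1}.
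\]
By Prop.~\ref{rigid}, the number of local phases is therefore at most $\sum_{k\le1+\alpha_-}\exp(C_6k^4)$, which gives the stated bound.

Finally, suppose that $F\le F(W)$ on an open ball around $W$. Every point of the ball at which equality holds is a local phase. There are finitely many, so $W$ is the only one in a smaller ball.
\end{proof}

\subsection{An unbalanced region}

\begin{proof}[Proof of Theorem~\ref{unbalanced}]
First let $(\alpha,h)=(-27,13)$, so that $F=\iint S(W)+13e-9t$. Let $W_0$ have two blocks, with
\[
m=(0.45,\,0.55),\qquad w_{11}=0.117,\qquad w_{22}=0.326,\qquad w_{12}=0.999 .
\]
Direct evaluation gives $\iint S(W_0)>0.26796$, $e(W_0)=0.6168125$ and $t(W_0)<0.177789$. Hence $F(W_0)>6.6864$.

We show that every balanced graphon has $F\le6.6862$. This proves the theorem, because moving to parameters $(\alpha,h)$ changes a difference $F(W_0)-F(W)$ by at most $|h-13|+|\alpha+27|/3$. We shall use
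\begin{equation}\label{elementary}
S(u)+xu\le\ln(1+e^x)\le e^x,\qquad -u^3\le2u_0^3-3u_0^2u\qquad(u,u_0\in[0,1]).
\end{equation}
For constant graphons, the choice $u_0=0.674$ gives
\[
S(u)+13u-9u^3\le\ln\big(1+e^{13-27u_0^2}\big)+18u_0^3<6.6377 .
\]

Let $F_k(a,g)$ be the value of the balanced graphon with $k\ge2$ blocks, diagonal value $a$ and off-diagonal value $1-g$. Put $\Delta:=1-g-a$. Its triangle density is $e^3-(k-1)\Delta^3/k^3$, and the variance of its values is $(k-1)\Delta^2/k^2$. Since $S''\le-4$,
\begin{equation}\label{rough}
F_k(a,g)\le6.6377+\frac{(k-1)\Delta^2}{k^2}\Big(\frac{9\Delta}{k}-2\Big).
\end{equation}
The last term is nonpositive for $k\ge5$ and at most $3/64<0.047$ for $k=4$. It remains to treat $k=2,3$. Suppose that $\max F_k>6.6862$, and let $(a,g)$ be a maximizer. It lies in $(0,1)^2$ because $S'$ is infinite at the endpoints, so it is a critical point.

\emph{Two blocks.} By \eqref{rough}, $\Delta>0.57$, that is, $a+g<0.43$. The critical point equations are
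\[
\logit g=-13+27a(1-g),\qquad \logit a+13.5a^2=13-13.5(1-g)^2 .
\]
The first gives $g\le e^{-13+27a}<e^{-1.39-27g}$, so $g<0.06$. The two sides of the second are increasing in $a$ and in $g$ respectively. Alternating it with $g\le e^{-13+27a}$, we obtain in turn
\[
a<0.36,\qquad g<0.04,\qquad a<0.32,\qquad g<0.013,\qquad a<0.26 .
\]
Expanding $F_2$ and using \eqref{elementary} with $u_0=0.23$,
\begin{align*}
F_2(a,g)&\le6.5+\tfrac12\big[S(a)-\tfrac12a-\tfrac92a^3\big]+\tfrac12\big[S(g)-(13-27a)g\big]\\
&\le6.5+\tfrac12\cdot0.3696+\tfrac12e^{-5.98}<6.6861,
\end{align*}
a contradiction.

\emph{Three blocks.} By \eqref{rough}, $a+g<0.22$. The critical point equations give
\begin{align*}
\logit a&=13-9a^2-18(1-g)^2\le-5+36g,\\
\logit g&=-13+18a(1-g)+9(1-g)^2\le-4+18a-16g .
\end{align*}
The second line gives $g<e^{-0.04-34g}$, so $g<0.077$. Alternating the two lines, we obtain in turn $a<0.1$, $g<0.05$ and $a<0.05$. Now
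\[
F_3(a,g)=\tfrac{20}3+\tfrac13[S(a)-5a]+\tfrac23[S(g)-4g]+12ag-6g^2+2g^3-a^3-6ag^2,
\]
and $12ag-6g^2+2g^3\le12ag-5.9g^2\le6.2a^2\le a/3$. By \eqref{elementary}, $F_3(a,g)\le\frac{20}3+e^{-4}<6.685$, again a contradiction.
\end{proof}

\section{Proofs: limit theorems}\label{proofs-limits}

Fix $(\alpha,h)$, write $\cT=\cT(\alpha,h)$, and put $\rho(W):=\dist(t(W),\cT)\in[0,1]$. The set $\cT$ is finite by Thm.~\ref{finite}. Constants may now depend on $(\alpha,h)$.

\subsection{A lower bound on the rate function}

\begin{lemma}\label{gap}
There are $c>0$ and $p\ge2$ such that $F^*-F(W)\ge c\rho(W)^p$ for every graphon $W$. If $(\alpha,h)\notin\cM$, then $\cT=\{6\,\partial_\alpha f(\alpha,h)\}$ and one may take $p=2$.
\end{lemma}

\begin{proof}
Let $k:=2+\lfloor\alpha_-\rfloor$. Let $\mathcal K$ be the compact set of $k$-block parameters, with zero masses allowed, such that $|\logit w_{ij}|\le|h|+|\alpha|+1$. The function $F$ is analytic near $\mathcal K$. The function $\rho$ is continuous and semialgebraic on $\mathcal K$, and it vanishes wherever $F=F^*$. By (T4), there are $c_0>0$ and $p\ge2$ such that
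\begin{equation}\label{loj}
F^*-F\ge c_0\rho^p\qquad\text{on }\mathcal K.
\end{equation}

To pass to all graphons, let $W_s$ maximize $F+s\rho$, where $s>0$. Since $F(W_s)\ge F^*-s$, every limit point of $W_s$ as $s\downarrow0$ is a phase. Hence $\rho(W_s)\to0$. As $\cT$ is finite, there is $s_0\in(0,1/3]$ such that, for $s\le s_0$, the number $t(W_s)$ has a unique nearest point $t_0\in\cT$.

Near $W_s$ we then have $\rho(W)=|t(W)-t_0|\ge\pm(t(W)-t_0)$, with equality at $W_s$ for one choice of sign. For that sign, $W_s$ is a local maximizer of $F\pm s\,t=F_{\alpha\pm3s,h}$. By Lem.~\ref{blocks}, it has parameters in $\mathcal K$. Since $F(W_s)+s\rho(W_s)\ge F^*$, inequality \eqref{loj} yields $\rho(W_s)\le(s/c_0)^{1/(p-1)}$. Thus every graphon satisfies
\[
F(W)+s\rho(W)\le F^*+s\,(s/c_0)^{1/(p-1)}\qquad(0<s\le s_0).
\]
If $\rho(W)>0$, take $s=c_1\rho(W)^{p-1}$ with $c_1:=\min\{s_0,2^{1-p}c_0\}$. This gives $F^*-F(W)\ge c_1\rho(W)^p/2$.

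Now let $(\alpha,h)\notin\cM$ and put $t_1:=6\,\partial_\alpha f(\alpha,h)$. For small $|s|$ and every $W$,
\[
F(W)+\frac s3\,t(W)\le2f(\alpha+s,h)\le F^*+\frac s3\,t_1+Cs^2 .
\]
Taking for $s$ a small fixed multiple of $t(W)-t_1$ gives $F^*-F(W)\ge c\,(t(W)-t_1)^2$. This proves both remaining claims.
\end{proof}

\subsection{Exponential concentration}

\begin{proof}[Proof of Theorem~\ref{conc}]
We use the cut decomposition of Frieze and Kannan \cite{FK}, in the way it is used for mean-field bounds in \cite{JKM}. Let $\delta:=n^{-1/3}$, and give $n\times n$ matrices the inner product $\langle B,B'\rangle:=n^{-2}\sum_{i,j}B_{ij}B'_{ij}$.

Start from an adjacency matrix. As long as the current matrix $B$ has $|\langle B,\mathbf 1_{I\times J}\rangle|>\delta$ for some vertex sets $I,J$, subtract $\pm\delta\mathbf 1_{I\times J}$, with the sign of this inner product. Each step lowers $\langle B,B\rangle$ by more than $\delta^2$, so there are at most $\delta^{-2}$ steps. Every graph is therefore within $\delta$, in cut norm, of one of at most $(2\cdot4^n+1)^{\delta^{-2}}\le e^{3n^{5/3}}$ matrices.

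Partition the graphs with $\rho(G)\ge\varepsilon$ according to this approximating matrix. Let $\mathcal C$ be one class, and let $W_{\mathcal C}$ be the average of its empirical graphons. Subadditivity of entropy, applied to a uniform element of $\mathcal C$, gives
\[
\ln|\mathcal C|\le\frac{n^2}2\iint S(W_{\mathcal C}).
\]
Each $G\in\mathcal C$ is within $2\delta$ of $W_{\mathcal C}$ in cut norm. By \eqref{counting}, their edge densities differ by at most $2\delta$ and their triangle densities by at most $6\delta$. In particular $\rho(W_{\mathcal C})^p\ge\varepsilon^p-6p\delta$. Since $\mathcal H_{n;\alpha,h}(G)=\frac{n^2}2\big(he(G)+\frac\alpha3t(G)\big)$, Lem.~\ref{gap} gives
\begin{equation}\label{class}
\ln\sum_{G\in\mathcal C}e^{\mathcal H_{n;\alpha,h}(G)}
\le\frac{n^2}2\big(F(W_{\mathcal C})+C\delta\big)
\le\frac{n^2}2\big(F^*-c\,\varepsilon^p+C'\delta\big).
\end{equation}

For the partition function, let $W$ be a phase. Apply the Gibbs variational inequality to independent edges with probabilities $W(x_i,x_j)$, and average over independent uniform points $x_1,\dots,x_n$. This gives
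\[
\ln Z_{n;\alpha,h}\ge\binom n2\iint\big(S(W)+hW\big)+\frac\alpha n\binom n3t(W)\ge\frac{n^2}2F^*-Cn .
\]
Exponentiating \eqref{class}, summing over the classes and dividing by $Z_{n;\alpha,h}$ proves \eqref{conc-bound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{genH}]
The set $\cT_H$ is finite by Thm.~\ref{finite}. The set $\{W:\dist(t(H,W),\cT_H)\ge\varepsilon\}$ is compact and contains no phase. By upper semicontinuity, the supremum of $F$ on it is less than $F^*$. The upper bound of the LDP concludes the proof.
\end{proof}

\subsection{SLLN}

\begin{proof}[Proof of Theorem~\ref{slln}]
In \eqref{conc-bound} take $\varepsilon=Ln^{-1/(3p)}$, with $cL^p\ge C+1$. For large $n$ the probability is at most $e^{-n^{5/3}}$, so the Borel--Cantelli lemma gives the first claim with $\kappa=1/(3p)$. The claims on $\R^2\setminus\cM$ follow from Lem.~\ref{gap}.

By Lem.~\ref{blocks}, on $\{\alpha>-A\}$ the function $2f$ is the maximum of \eqref{FP} over the closure of $\Omega_k$, with $k=1+\lfloor A\rfloor$. Here $P$ is also polynomial in $(\alpha,h)$. So $f$ is definable on this half-plane in the real field with exponentiation. By (T5), $\cM\cap\{\alpha>-A\}$ lies in the union of the finitely many cells that are not open, and these are points and analytic arcs.
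\end{proof}

\subsection{Conditional measures}

\begin{proof}[Proof of Theorem~\ref{cond}]
By Thm.~\ref{finite}, for small $\eta$ the graphon $W$ is the only maximizer of $F$ in the closed ball of radius $\eta$ around it. Fix $0<\varepsilon<\eta$. On the compact set $\{\varepsilon\le\delta_\square(\cdot,W)\le\eta\}$ we have $F\le F(W)-4\tau$ for some $\tau>0$.

Apply the upper bound of the LDP to this set and the lower bound to the open ball of radius $\eta$. For large $n$, the conditioning event has positive probability, and $\delta_\square(\hat G_n,W)\ge\varepsilon$ has probability at most $e^{-\tau n^2}$. By the Borel--Cantelli lemma, $\hat G_n\to W$ almost surely, and \eqref{counting} gives the claim.
\end{proof}

\section{Conjectures}\label{conj}

Outside $\cM$ all phases have the same triangle density, but we have not proved that they coincide. The following statement would extend the unconditioned SLLN on $\R^2\setminus\cM$ to every subgraph.

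\begin{conjecture}
For every $(\alpha,h)\notin\cM$ there is exactly one phase.
\end{conjecture}

Thm.~\ref{unbalanced} excludes balanced phases without identifying the actual ones. The test graphon in its proof suggests the answer.

\begin{conjecture}
Near $(\alpha,h)=(-27,13)$ the phase is unique and has two blocks of different sizes.
\end{conjecture}

\end{document}
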